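# Correcting Sign Errors on Signed Matrix-Weighted Networks via Balancing Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a connected signed network with definite weights, one wrong sign on a cycle turns bipartite consensus into convergence to zero. We show that semidefinite matrix weights make the same linear protocol error-correcting. An undirected graph has weights under which the intended bipartite consensus survives any $f$ wrong signs if and only if it is $(2f+1)$-edge-connected. Moreover, one table of weights, fixed before the graph and the signs are known, serves all such graphs on $n$ agents. With this table, bipartite consensus holds exactly when the frustration index is at most $f$, and the state dimension and convergence time are polynomial in $n$. If no rate is required, dimension $2f+1$ suffices, and rank-one weights attain the optimal dimension $f+1$ at connectivity $2f+2$. Commuting weights need a dimension exponential in $f$ whenever the connectivity is $O(f)$. Finally, for fixed $\varepsilon>0$ and connectivity at least $(2+\varepsilon)f$, Gaussian weights of rank $O(\log n)$ and dimension $O(f\log n)$ correct $f$ errors in polynomial time, with high probability and on all topologies at once.

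## 1. Introduction

Consensus with antagonistic interactions is governed by a theorem of Altafini (2013). A connected undirected network with scalar weights splits into two camps of opposite opinions if it is structurally balanced, and all its opinions vanish otherwise. This makes bipartite consensus fragile. However large and well connected the network is, a single misjudged relation on a cycle erases both camps.

Matrix weights were introduced to model interactions between the coordinates of vector-valued states (Trinh et al., 2018). When they are semidefinite, structural balance is neither sufficient for bipartite consensus (Pan et al., 2019) nor necessary (Su et al., 2020). Wang et al. (2020) explained the second phenomenon through the *non-trivial balancing set* (NBS): a set of edges whose negation balances the network and whose weights share a nonzero null vector. They proved that bipartite consensus requires a unique NBS, and that this suffices when a spanning tree has definite weights. They asked for conditions that rest more on the network structure and that apply to control problems. Wang et al. (2023) later allowed internally disjoint semidefinite paths between the definite parts of a network, and Pan et al. (2026) studied consensus on a subspace. These works analyze a given network with given signs.

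In this paper we use the NBS for design. We treat the balancing set as an unknown set of errors, and choose the weights so that every small set of edges has a common null vector. This vector acts like the error locator in the decoder of Welch and Berlekamp (1986). It vanishes on the wrong edges, and the unmodified protocol finds it. Structural balance is then replaced by the condition that the frustration index of Harary (1959) is at most $f$.

The following designs all correct $f$ wrong signs. The gap is the smallest positive Laplacian eigenvalue, for weights of norm at most one.

| Edge connectivity at least | Dimension | Gap | Weights depend on the graph | Result |
|---|---|---|---|---|
| $2f+1$ | $2f+1$ (rank two) | not estimated | no | Theorem 2 |
| $2f+2$ | $f+1$ (rank one) | not estimated | no | Theorem 2 |
| $2f+1$ | $n^{O(1)}$ | $n^{-O(1)}$ | no | Theorem 3 |
| $2f+1$ | $O(f^4\log n)$ | $n^{-O(1)}$ | yes | Corollary 2 |
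| $(2+\varepsilon)f$ | $O(\varepsilon^{-2}f\log n)$ | $(n/\varepsilon)^{-O(1/\varepsilon)}$ | no | Theorem 4 |

Theorem 1 shows that connectivity $2f+1$ and dimension $f+1$ are necessary. It also shows that commuting weights, which amount to scalar protocols run in parallel, need exponentially larger states when the connectivity is $O(f)$.

The threshold $2f+1$ is classical for cut codes (Hakimi and Frank, 1965), and a general algorithm attains it by voting along edge-disjoint paths. Known resilient methods decode observed trajectories (Sundaram and Hadjicostis, 2011), discard extreme values (LeBlanc et al., 2013), route messages redundantly (Hitron and Parter, 2021), or reweight edges by cycle consistency (Lerman and Shi, 2022). Several of them handle stronger faults than ours. What is new here is that a symmetric, linear, time-invariant flow attains the threshold, with no decoding step and no knowledge of the topology.

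We fix notation in §2 and formulate the problem in §3. In §4 we relate balancing sets to connectivity. The main results are in §5, followed by an example in §6 and concluding remarks in §7. The probabilistic lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a vector $u$ and an index set $J$, the vector $u_J$ is obtained by setting the entries outside $J$ to zero.

A *Gaussian matrix* has independent standard normal entries. If it is $a\times b$, let $s_{\max}$ and $s_{\min}$ be the extremes of its $\min(a,b)$ singular values. For $t\ge0$, each of the inequalities

$$s_{\max}\le\sqrt a+\sqrt b+t,\qquad s_{\min}\ge|\sqrt a-\sqrt b|-t \tag{1}$$

fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).

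### 2.2. Graph Theory

Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$ and $n\ge2$. Let $\mathcal P$ be the set of all unordered pairs of nodes. A *cut* of $G=(V,E)$ is the set of edges leaving a nonempty proper subset of $V$. The edge connectivity $\lambda=\lambda(G)$ is the least size of a cut.

A *signed graph* is $\Sigma=(V,E,\sigma)$ with $\sigma\in\{\pm1\}^E$. A *partition* is a vector $s\in\{\pm1\}^n$ up to a global sign, so one camp may be empty. We normalize $s_1=1$.

**Definition 1.** The *balancing set* of $s$ is $B(s)=\{ij\in E:\sigma_{ij}\ne s_is_j\}$. The *frustration index* is $\varphi=\min_s|B(s)|$, and a minimizer is called *optimal*.

Structural balance means $\varphi=0$. The balancing sets of two distinct partitions have a cut as their symmetric difference. Hence at most one partition has $|B(s)|<\lambda/2$.

We use three standard results.

- **(G1)** A finite family of vectors in $\mathbb R^m$ contains $d$ disjoint bases if, for every subfamily $F$, at least $d(m-\operatorname{rank}F)$ vectors lie outside $F$ (Edmonds, 1965).
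- **(G2)** A $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees (Nash-Williams, 1961).
- **(G3)** For every integer $j\ge1$, a connected graph has at most $n^{2j}$ cuts of size at most $j\lambda$ (Karger and Stein, 1996).

## 3. Problem Formulation and Motivation

A *weight table* assigns a positive semidefinite matrix $W_e\in\mathbb R^{d\times d}$ to each $e\in\mathcal P$. Together with a signed graph, it defines the network with edge weights $A_{ij}=\sigma_{ij}W_{ij}$ and protocol

$$\dot x_i=-\sum_{j:\,ij\in E}W_{ij}(x_i-\sigma_{ij}x_j),\qquad x_i\in\mathbb R^d. \tag{2}$$

For $e=ij$ with $i<j$, put $y_e=x_i-\sigma_ex_j$. Then (2) reads $\dot x=-Lx$, where $L$ is symmetric and

$$Q(x):=x^TLx=\sum_{e\in E}y_e^TW_ey_e .$$

The state converges to its orthogonal projection onto $\operatorname{null}(L)$. The error at time $t$ is at most $e^{-\gamma t}\|x(0)\|$, where the *gap* $\gamma$ is the smallest positive eigenvalue of $L$.

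**Definition 2.** The network reaches *bipartite consensus with partition $s$* if $\operatorname{null}(L)=s\otimes N$ for a nonzero subspace $N\subseteq\mathbb R^d$. It reaches *trivial consensus* if $L\succ0$.

For $B\subseteq\mathcal P$, let $\operatorname{null}(B)=\bigcap_{e\in B}\operatorname{null}(W_e)$, with $\operatorname{null}(\emptyset)=\mathbb R^d$. A balancing set is an NBS if this space is nonzero. We have

$$Q(s\otimes v)=4\sum_{e\in B(s)}v^TW_ev. \tag{3}$$

Thus $s\otimes v\in\operatorname{null}(L)$ exactly when $v\in\operatorname{null}(B(s))$, which is Theorem 1 of Wang et al. (2020). Under bipartite consensus it follows that

$$x_i(\infty)=s_i\,\Pi\,\bar x(0),\qquad \bar x=\frac1n\sum_js_jx_j, \tag{4}$$

where $\Pi$ is the orthogonal projection onto $\operatorname{null}(B(s))$.

**Definition 3.** Let $f\ge1$ be an integer. A table is *$f$-correcting on $G$* if, for every signing of $G$ and every $s$ with $|B(s)|\le f$, the network reaches bipartite consensus with partition $s$.

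Both the camps and the wrong signs may therefore be chosen after the weights. We assume $f<n$ throughout.

**Example 1.** Let $G=K_4$, and let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Let $W_{ij}$ be the orthogonal projection onto $k_{ij}^\perp$, where

$$k_{12}=\mathbf e_1,\quad k_{13}=\mathbf e_2,\quad k_{14}=\mathbf e_3,$$
$$k_{34}=\mathbf e_1+\mathbf e_2,\quad k_{24}=\mathbf e_2+\mathbf e_3,\quad k_{23}=\mathbf e_3+\mathbf e_1.$$

No edge is definite. Take any balanced signing and negate any one edge $e$. As we verify in §6, the agents still split into the original camps. Their limits lie on the line spanned by $k_e$, so a nonzero limit also tells every agent which edge is wrong.

## 4. Balancing Sets of Well-connected Networks

The following condition will take the place of the definite spanning tree.

**Definition 4.** Let $R=\emptyset$ or $R=\{1\}$. A *patch family* consists of disjoint nonempty sets $S_1,\dots,S_p\subseteq V\setminus R$ and a sign $s_i$ for each node in their union. It *violates* an edge $ij$ that meets this union unless $i,j$ lie in the same patch and $\sigma_{ij}=s_is_j$. The pair $(\Sigma,R)$ is *$\tau$-anchored* if every family of $p$ patches violates at least $\tau p$ edges.

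**Lemma 1.** *Suppose that $\lambda\ge2\tau$.*

*1) If $\varphi\ge\tau$, then $(\Sigma,\emptyset)$ is $\tau$-anchored.*

*2) If $|B|\le\tau$, then $(\Sigma-B,\{1\})$ is $\tau$-anchored.*

*Proof.* 1) A single patch equal to $V$ violates at least $\varphi$ edges. In any other family, at least $2\tau$ edges leave each patch, and an edge leaves at most two patches.

2) The patches and the remaining nodes form $p+1$ nonempty parts. At least $\tau(p+1)-|B|\ge\tau p$ edges of $\Sigma-B$ join different parts. ∎

The next lemma is the matroid-union argument of Whiteley (1988), applied to the signed-graphic matroid of Zaslavsky (1982).

**Lemma 2.** *Let $(\Sigma,R)$ be $\tau$-anchored, and let $r\tau\ge d$. For almost all matrices $M_e\in\mathbb R^{r\times d}$, the equations $M_ey_e=0$ for $e\in E$ and $x_i=0$ for $i\in R$ imply $x=0$.*

*Proof.* Take $r$ copies of each linear form $z_i-\sigma_{ij}z_j$ on the space of $z\in\mathbb R^V$ that vanish on $R$. This space has dimension $m=n-|R|$.

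For a subfamily $F$, let $E_F$ be the set of edges with a copy in $F$. Then $p=m-\operatorname{rank}F$ is the number of balanced components of $(V,E_F)$ that avoid $R$. These components form a patch family whose violated edges lie outside $E_F$. Hence at least $r\tau p\ge dp$ copies lie outside $F$, and (G1) gives $d$ disjoint bases.

Identify the copies of $e$ with the rows of $M_e$. Set a row equal to the $k$-th unit vector if its copy lies in the $k$-th basis. For this choice the system has full column rank. One of its maximal minors is therefore a nonzero polynomial in the entries of the $M_e$. ∎

To estimate the gap, we treat the disagreement of the agents separately from their common value.

**Lemma 3.** *Let $\|W_e\|\le1$ for all $e$, let $B=B(s)$, and let $\alpha,\beta\in(0,1]$. Suppose that for all $x$ and $v$,*

$$Q(x)\ge\alpha\|x-s\otimes x_1\|^2,\qquad \sum_{e\in B}v^TW_ev\ge\beta\operatorname{dist}(v,\operatorname{null}(B))^2. \tag{5}$$

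*Then $\operatorname{null}(L)=s\otimes\operatorname{null}(B)$ and $\gamma\ge\alpha\beta/(5n^2)$.*

*Proof.* Put $w=x-s\otimes x_1$. Since $\|L\|\le2n$, we have $Q(s\otimes x_1)\le2Q(x)+4n\|w\|^2\le6nQ(x)/\alpha$. By (3) and (5),

$$\operatorname{dist}(x,s\otimes\operatorname{null}(B))^2\le2\|w\|^2+2n\operatorname{dist}(x_1,\operatorname{null}(B))^2\le\frac{5n^2}{\alpha\beta}Q(x).$$

Both claims follow, because $s\otimes\operatorname{null}(B)\subseteq\operatorname{null}(L)$. ∎

## 5. Main Results

### 5.1. General Weights

We first establish limits that hold for every design.

**Theorem 1.** *If a table of dimension $d$ is $f$-correcting on $G$, then $\lambda\ge2f+1$ and $d\ge f+1$. If its matrices commute, then*

$$d\ge\binom{\lambda}{f}\Big/\binom{\lambda-f-1}{f}\ge\exp\frac{f(f+1)}{\lambda}.$$

*Proof.* Let $\Gamma$ be a minimum cut, and let $s\ne\mathbf 1$ be the partition into its two sides. If the set of negative edges is $B\subseteq\Gamma$, then

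$$B(\mathbf 1)=B,\qquad B(s)=\Gamma\setminus B. \tag{6}$$

If $\lambda\le2f$, both sets can be given size at most $f$. The same network would then reach bipartite consensus with two different partitions, which is impossible.

Taking $B=\emptyset$ in (6) and using (3) gives $\operatorname{null}(\Gamma)=0$. Successively choosing edges that reduce the common null space, we find at most $d$ edges of $\Gamma$ with no common nonzero null vector. Every set of at most $f$ edges has such a vector, by Definition 3 and (3). Thus $d>f$.

Suppose now that the matrices have a common orthonormal eigenbasis $u_1,\dots,u_d$. Put $\Gamma_k=\{e\in\Gamma:W_eu_k\ne0\}$. If $|\Gamma_k|\le f$, take $B=\Gamma_k$ in (6). Then $s\otimes u_k\in\operatorname{null}(L)$, although the consensus partition must be $\mathbf 1$. Hence $|\Gamma_k|\ge f+1$ for all $k$.

For each $f$-subset $B$ of $\Gamma$, the nonzero space $\operatorname{null}(B)$ contains some $u_k$, so $B$ avoids $\Gamma_k$. Each $\Gamma_k$ is avoided by at most $\binom{\lambda-f-1}{f}$ such subsets. This gives the first inequality. The ratio of binomial coefficients is at least $(1-(f+1)/\lambda)^{-f}$, which gives the second. ∎

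### 5.2. Generic Weights

**Theorem 2.** *Let $W_e=M_e^TM_e$ with $M_e\in\mathbb R^{r\times d}$. For almost all $(M_e)_{e\in\mathcal P}$, the following holds for every signed graph on $V$ with $r\lambda\ge2d$.*

*1) If $r\varphi<d$, the network reaches bipartite consensus with the optimal partition $s$. For almost every initial state, $B(s)=\{e\in E:W_ex_i(\infty)=0\}$ for each agent $i$.*

*2) If $r\varphi\ge d$, it reaches trivial consensus.*

*Proof.* There are finitely many signed graphs on $V$, so almost every table satisfies Lemma 2 for all of them. Almost every table also has $\dim\operatorname{null}(B)=\max(0,d-r|B|)$ for all $B$. Put $\tau=d/r$.

If $\varphi\ge\tau$, Lemmas 1 and 2 give $L\succ0$. Otherwise let $B=B(s)$ and $x\in\operatorname{null}(L)$. The vector $x-s\otimes x_1$ vanishes at node 1 and satisfies the equations of $\Sigma-B$. It is zero by Lemmas 1 and 2. By (3), $\operatorname{null}(L)=s\otimes\operatorname{null}(B)\ne0$.

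For $e\notin B$, the space $\operatorname{null}(B\cup\{e\})$ is a proper subspace of $\operatorname{null}(B)$. The remaining assertion follows from (4). ∎

**Corollary 1.** *A graph has an $f$-correcting table if and only if $\lambda\ge2f+1$, and dimension $2f+1$ then suffices. If $\lambda\ge2f+2$, the least dimension is $f+1$, and weights of rank one attain it.*

*Proof.* Combine Theorem 1 with Theorem 2 for $(r,d)=(2,2f+1)$ and $(r,d)=(1,f+1)$. ∎

**Remark 1.** The case $(r,d)=(2,1)$ of Theorem 2 is Altafini's dichotomy for generic scalar weights. For two agents joined by parallel rank-one edges, the requirement that no signing has two NBSs is the complement property of real phase retrieval (Balan et al., 2006).

### 5.3. Polynomial Time at the Optimal Connectivity

A nonzero minor gives no useful bound on the gap. We now construct a table whose gap is inverse polynomial for all signings and all $(2f+1)$-edge-connected topologies at once. It has two ingredients, both proved in the Appendix. The first counts edges.

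**Lemma 4.** *There are positive semidefinite matrices $Y_e$, $e\in\mathcal P$, of size $d_0\le Cf^3\ln n$ and norm at most one, with the following properties. The sum $Y_B=\sum_{e\in B}Y_e$ is singular if $|B|\le f$ and nonsingular if $|B|=f+1$. In both cases its positive eigenvalues are at least $c/f^2$.*

The second supplies subgraphs that avoid the errors. Sampling such subgraphs is a standard technique in fault-tolerant graph algorithms (Weimann and Yuster, 2013). We add a linear code $U$, so that the coordinates of disconnected subgraphs are determined by the others.

**Lemma 5.** *Let $0<\varepsilon\le1$. There are sets $H_1,\dots,H_\mu\subseteq\mathcal P$, a subspace $U\subseteq\mathbb R^\mu$ and a number $\kappa$, with $\mu,\kappa\le n^{C/\varepsilon}$, such that the following holds.*

*1) If $\lambda(G)\ge(1+\varepsilon)f$ and $J=\{k:(V,E\cap H_k)\text{ is connected}\}$, then $\|u\|\le\kappa\|u_J\|$ for all $u\in U$.*

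*2) If $|B|\le f$ and $T=\{k:H_k\cap B\ne\emptyset\}$, then $U_B=\{u\in U:u_T=0\}$ is nonzero, and $\operatorname{dist}(u,U_B)\le\kappa\|u_T\|$ for all $u\in U$.*

The resulting criterion remains exact below connectivity $2f+1$, where several partitions may have small balancing sets.

**Theorem 3.** *Let $0<\varepsilon\le1$. There is a table with $d\le n^{C/\varepsilon}$ and $\|W_e\|\le1$ such that, for every signed graph on $V$ with $\lambda\ge(1+\varepsilon)f$:*

*1) the NBSs are exactly the balancing sets with at most $f$ edges;*

*2) bipartite consensus is reached if and only if exactly one partition $s$ has $|B(s)|\le f$, and its partition is then $s$;*

*3) trivial consensus is reached if and only if $\varphi>f$;*

*4) in either of these two cases, $\gamma\ge n^{-C/\varepsilon}$.*

*In particular, for $\varepsilon=1$ and $\lambda\ge2f+1$, the network reaches bipartite consensus if $\varphi\le f$ and trivial consensus otherwise, always with $\gamma\ge n^{-C}$.*

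*Proof.* Write $a\lesssim b$ for $a\le n^{C/\varepsilon}b$. Let the state space be $U\otimes\mathbb R^{d_0}$. Its elements are the $\mu\times d_0$ matrices $v$ with columns in $U$, and we identify it isometrically with $\mathbb R^d$ under the Frobenius norm. Write $v^k\in\mathbb R^{d_0}$ for row $k$, and define $W_e$ by

$$\langle v,W_ev\rangle=\frac12\sum_{k:\,e\in H_k}\|v^k\|^2+\frac12\sum_{k=1}^{\mu}(v^k)^TY_ev^k. \tag{7}$$

Then $0\preceq W_e\preceq I$.

If $|B|>f$, Lemma 4 gives $\operatorname{null}(B)=0$. If $|B|\le f$, then $\operatorname{null}(B)=U_B\otimes\operatorname{null}(Y_B)\ne0$. This proves 1). In the latter case, the projections onto $U_B\otimes\mathbb R^{d_0}$ and $U\otimes\operatorname{null}(Y_B)$ commute. The squared distance to their intersection is thus at most the sum of the two squared distances. Lemmas 4 and 5 give

$$\operatorname{dist}(v,\operatorname{null}(B))^2\lesssim\sum_{e\in B}\langle v,W_ev\rangle. \tag{8}$$

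Fix a signed graph and a state $x$, and put $q=\sqrt{2Q(x)}$. Let $J$ be as in Lemma 5, and let $k\in J$. Choose a spanning tree in $E\cap H_k$, and let $s^k$ be the partition that agrees with all signs on this tree. The first sum in (7) makes the tree definite for row $k$, so we can propagate along it as in Wang et al. (2020). Each tree edge has $\|y_e^k\|\le q$, whence

$$\|x_i^k-s_i^kx_1^k\|\le nq\qquad(i\in V). \tag{9}$$

For $e\in B(s^k)$, the vector $y_e^k$ is within $2nq$ of $\pm2x_1^k$. The second sum in (7) gives $\|Y_e^{1/2}y_e^k\|\le q$. Therefore $\|Y_e^{1/2}x_1^k\|\le2nq$. If $|B(s^k)|>f$, we sum the squares over $f+1$ of these edges. Lemma 4 and (9) then give

$$\|x_i^k\|^2\lesssim Q(x)\qquad(i\in V). \tag{10}$$

There are three cases.

If $\varphi>f$, then (10) holds for every $k\in J$. Applying Lemma 5 to the columns of each $x_i$ gives $\|x\|^2\lesssim Q(x)$. This is trivial consensus with the stated gap.

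Suppose that exactly one partition $s$ has $|B(s)|\le f$. For each $k\in J$, either $s^k=s$ or (10) holds. Either way, $\|x_i^k-s_ix_1^k\|^2\lesssim Q(x)$. The columns of $x_i-s_ix_1$ lie in $U$, so Lemma 5 gives $\|x-s\otimes x_1\|^2\lesssim Q(x)$. Together with (8), this verifies (5). Lemma 3 gives bipartite consensus with partition $s$ and the stated gap.

Finally, suppose that two distinct partitions $s,s'$ have balancing sets of size at most $f$. Then $\operatorname{null}(L)$ contains nonzero vectors $s\otimes v$ and $s'\otimes v'$, so neither kind of consensus is reached. This case cannot occur if $\lambda\ge2f+1$. ∎

When the graph is known, the dimension can be much smaller.

**Corollary 2.** *Every graph with $\lambda\ge2f+1$ has a table with $d\le Cf^4\ln n$ and $\|W_e\|\le1$ for which each signing reaches bipartite consensus with the optimal partition if $\varphi\le f$, and trivial consensus otherwise. In all cases $\gamma\ge n^{-C}$.*

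*Proof.* Double every edge and apply (G2). This gives spanning trees $H_1,\dots,H_{2f+1}$, with each edge in at most two of them. Any $f$ edges avoid one of these trees. Thus both properties in Lemma 5 hold for this graph with $U=\mathbb R^{2f+1}$ and $\kappa=1$, and the preceding proof applies. ∎

### 5.4. Gaussian Weights of Nearly Optimal Dimension

With a small margin in connectivity, one table can combine a polynomial rate, independence of the topology, and a dimension within a logarithmic factor of the optimum. The main tool is a quantitative form of Lemma 2, proved in the Appendix. It allows the graph and the signs to depend on the random weights.

**Lemma 6.** *Let $0<\eta<1$ and $d\ge r\ge20\ln n$. Let $M_e$, $e\in\mathcal P$, be independent $r\times d$ Gaussian matrices. With probability at least $1-1/(2n)$, all $\|M_e\|\le3\sqrt d$ and the following holds. Whenever $(\Sigma,R)$ is $\tau$-anchored, $d+1\le(1-\eta)r\tau$, and $x$ vanishes on $R$,*

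$$\sum_{e\in E}\|M_ey_e\|^2\ge r\,(n/\eta)^{-C/\eta}\|x\|^2.$$

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $0<\varepsilon\le1$, and put*

$$r=\lceil C_0\varepsilon^{-2}\ln n\rceil,\qquad d=\lceil(1+\varepsilon/8)rf\rceil,\qquad W_e=\frac{M_e^TM_e}{9d},$$

*where the $M_e$ are independent $r\times d$ Gaussian matrices. With probability at least $1-1/n$, all $\|W_e\|\le1$, and every signed graph on $V$ with $\lambda\ge(2+\varepsilon)f$ satisfies:*

*1) if $\varphi\le f$, it reaches bipartite consensus with the optimal partition;*

*2) if $\varphi\ge(1+\varepsilon/2)f$, it reaches trivial consensus;*

*3) in both cases, $\gamma\ge(n/\varepsilon)^{-C/\varepsilon}$.*

*Proof.* Put $\eta=\varepsilon/8$ and $\tau=(1+4\eta)f$, so that $\lambda\ge2\tau$. For large $C_0$ we have $r\ge20\ln n$ and

$$d+1\le(1+2\eta)rf\le(1-\eta)r\tau.$$

Assume the event of Lemma 6, and put $\alpha=\frac r{9d}(n/\eta)^{-C/\eta}$. Since $d/r\le2n$, this is at least $(n/\varepsilon)^{-C/\varepsilon}$ after enlarging $C$.

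If $\varphi\ge\tau$, Lemmas 1 and 6 give $L\succeq\alpha I$.

If $B=B(s)$ has at most $f$ edges, apply the same lemmas to $\Sigma-B$ and the vector $x-s\otimes x_1$. On $\Sigma-B$, this vector has the same differences $y_e$ as $x$. This gives the first inequality in (5).

For the second, let $1\le|B|\le f$, and stack the matrices $M_e$, $e\in B$, into $M_B$. We have $\sqrt d-\sqrt{r|B|}\ge\eta\sqrt{rf}/3$. By (1), $s_{\min}(M_B)\ge\eta\sqrt{rf}/6$ for all such $B$, except with probability

$$n^{2f}e^{-\eta^2rf/72}\le\frac1{2n}.$$

We may then take $\beta=\eta^2/648$, since $d\le2rf$. The case $B=\emptyset$ is immediate. Finally, $\operatorname{null}(B)\ne0$ because $r|B|<d$, and Lemma 3 completes the proof. ∎

The same table tolerates switching topologies, and faults that vary in time and differ at the two ends of a link. Write the protocol as

$$\dot x_i=-\frac1{9d}\sum_{j:\,ij\in E(t)}M_{ij}^T\bigl(M_{ij}x_i-m_{ij}(t)\bigr), \tag{11}$$

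where $m_{ij}\in\mathbb R^r$ is the signed message that $i$ receives from $j$.

**Corollary 3.** *On the event in the proof of Theorem 4, fix a partition $s$ and a set $B\subseteq\mathcal P$ with $|B|\le f$. Let $(V,E(t))$ vary measurably and always have $\lambda\ge(2+\varepsilon)f$. Suppose that $m_{ij}=s_is_jM_{ij}x_j$ outside $B$, while on $B$ the messages are arbitrary measurable signals with $\|m_{ij}\|\le\|M_{ij}x_j\|$. Then every solution of (11) satisfies $x_i-s_i\bar x\to0$ and*

$$\int_0^\infty\|x-s\otimes\bar x\|^2\,dt\le(n/\varepsilon)^{C/\varepsilon}\|x(0)\|^2.$$

*The projection of $\bar x(t)$ onto the nonzero space $\operatorname{null}(B)$ is constant.*

*Proof.* Consider $-\frac{9d}{2}\frac{\mathrm d}{\mathrm dt}\|x\|^2$. A link in $B$ contributes at least $(\|M_{ij}x_i\|-\|M_{ij}x_j\|)^2\ge0$. Any other link contributes $\|M_{ij}(x_i-s_is_jx_j)\|^2$. Lemmas 1 and 6 give

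$$-\frac12\frac{\mathrm d}{\mathrm dt}\|x\|^2\ge\alpha\|x-s\otimes x_1\|^2\ge\alpha\|x-s\otimes\bar x\|^2.$$

Integration proves the bound. Since $x$ and $\dot x$ are bounded, the integrand is Lipschitz and tends to zero. In $\sum_is_i\dot x_i$, the terms of the links outside $B$ cancel, and those of the links in $B$ are orthogonal to $\operatorname{null}(B)$. ∎

## 6. Numerical Example

We verify Example 1 by exact calculation. The substitution $x_i\mapsto s_ix_i$ divides the 64 signings of $K_4$ into eight classes. They are represented by the all-positive signing, the six signings with one negative edge, and the all-negative signing. Let $x\in\operatorname{null}(L)$.

The three vectors $k_e$ of each triangle are linearly independent. On a triangle of positive edges, the three differences are multiples of these vectors and sum to zero, so they all vanish. Deleting one edge from $K_4$ leaves two overlapping triangles. Hence $\operatorname{null}(L)=\mathbf 1\otimes\mathbb R^3$ if no edge is negative, and $\operatorname{null}(L)=\mathbf 1\otimes\operatorname{span}\{k_e\}$ if only $e$ is negative.

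The all-negative signing has $\varphi=2$. Here $x_i+x_j\in\operatorname{span}\{k_{ij}\}$ for all pairs. The three perfect matchings place $x_1+x_2+x_3+x_4$ in the three coordinate planes, so this sum is zero. Opposite edges have distinct null lines, so every $x_i+x_j$ vanishes and $x=0$.

For instance, take camps $s=(1,1,-1,-1)$, with $x_1(0)=(4,4,4)^T$ and all other initial states zero. Formula (4) gives the following limits.

| Wrong signs | $x_i(\infty)$ with these weights | $x_i(\infty)$ with all $W_e=I$ |
|---|---|---|
| none | $s_i(1,1,1)^T$ | $s_i(1,1,1)^T$ |
| edge 12 | $s_i(1,0,0)^T$ | $0$ |
| edge 13 | $s_i(0,1,0)^T$ | $0$ |
| edge 34 | $s_i(1,1,0)^T$ | $0$ |

## 7. Concluding Remarks

Non-trivial balancing sets let a linear consensus protocol correct $\lfloor(\lambda-1)/2\rfloor$ arbitrary sign errors, the largest number for which the signs always determine the camps. The weights need not depend on the topology, and polynomial dimension and time suffice. At the critical connectivity, allowing the weights not to commute reduces the required dimension from exponential to linear in $f$.

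The parameter $f$ counts faulty links in the whole network, and Corollary 3 does not cover links that amplify their messages. The exponents in our rate bounds are large and have not been optimized. We leave open whether one table of dimension polynomial in $f$ and $\log n$ can be $f$-correcting with gap $n^{-O(1)}$ on all $(2f+1)$-edge-connected graphs.

## Appendix

### 1. Proof of Lemma 4

Let $m=\lceil Cf^2\ln n\rceil$ and $d_0=(2f+1)m$. Take independent $2m\times d_0$ Gaussian matrices $G_e$.

For $1\le|B|\le f+1$, the stacked matrix $G_B$ has $2m|B|$ rows. This is less than $d_0$ if $|B|\le f$, and greater than $d_0$ if $|B|=f+1$. Its two dimensions differ by at least $m$ and are at most $4fm$. Their square roots therefore differ by at least $\frac14\sqrt{m/f}$.

By (1), all $s_{\min}(G_B)\ge\frac18\sqrt{m/f}$ and all $\|G_e\|\le3\sqrt{d_0}$, except with probability at most

$$n^{2f+2}e^{-m/(128f)}+n^2e^{-d_0/2}.$$

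This is less than one for large $C$. The matrices $Y_e=G_e^TG_e/(9d_0)$ then have the required properties, with $c=1/1728$. ∎

### 2. Proof of Lemma 5

Put $\theta=n^{-10/\varepsilon}$, $h=\lceil Cn^2\rceil$ and $\mu=\lceil4h/\theta\rceil$. Form the sets $H_k$ by omitting each pair from each set independently with probability $\theta^{1/f}$.

A set $B$ with $|B|\le f$ avoids $H_k$ with probability at least $\theta$. If $\lambda(G)\ge(1+\varepsilon)f$, group the cuts of $G$ by their sizes in $[j\lambda,(j+1)\lambda)$. By (G3), the probability that $(V,E\cap H_k)$ is disconnected is at most

$$\sum_{j\ge1}n^{2j+2}\theta^{j(1+\varepsilon)}\le2n^4\theta^{1+\varepsilon}\le\theta/32.$$

Thus the expected number of sets $H_k$ avoiding $B$ is at least $4h$, and the expected number of disconnected subgraphs is at most $h/4$. By Chernoff's inequalities, the first number is at least $2h$ and the second is at most $h/2$, each except with probability $e^{-h/12}$. There are at most $2^{n^2}$ sets $B$ and at most $2^{n^2}$ graphs. For large $C$ we can therefore fix the $H_k$ so that these bounds hold in all cases.

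For each $B$, choose a set $K_B$ of $2h$ indices $k$ with $H_k\cap B=\emptyset$. Let $\Phi$ be an $h\times\mu$ Gaussian matrix. Consider its column submatrices indexed by the sets $K_B$, and by the nonempty complements $J^c$ of the sets $J$ in 1). By (1), each has $s_{\min}\ge\sqrt h/8$ except with probability $e^{-h/128}$. We can thus fix $\Phi$ satisfying all these bounds and $\|\Phi\|\le3\sqrt\mu$.

Let $U=\operatorname{null}(\Phi)$ and $\kappa=1+24\sqrt{\mu/h}$. For $u\in U$, the identity $\Phi u_{J^c}=-\Phi u_J$ gives $\|u_{J^c}\|\le(\kappa-1)\|u_J\|$. This proves 1).

For 2), we have $U_B\ne0$ because $|K_B|>h$. Given $u\in U$, there is a vector $w$ supported on $K_B$ with $\Phi w=\Phi u_T$ and $\|w\|\le(\kappa-1)\|u_T\|$. Then $u-u_T+w\in U_B$, which gives the distance bound. ∎

### 3. Proof of Lemma 6

We approximate the state by a few net points, at a scale chosen to suit that state. At this scale, anchoring makes the probability of a small residual outweigh the number of approximations.

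**Step 1: two events.** For nonempty $S\subseteq\mathcal P$, let $M_S$ be the stack of the $M_e$, $e\in S$. By (1), we have $\|M_S\|\le\sqrt d+2\sqrt{r|S|}$ for all $S$, except with probability $\sum_{k\ge1}n^{2k}e^{-rk/2}\le1/(4n)$. On this event, $\|M_e\|\le3\sqrt d$ and

$$\|M_S\|^2\le2d+8r|S|. \tag{12}$$

Let $\mathcal N\ni0$ be a maximal subset of $\mathbb R^d$ with pairwise distances at least one. Every point is within distance one of $\mathcal N$. By comparing volumes, a ball of radius $t$ contains at most $(2t+1)^d$ points of $\mathcal N$. Put $a(u)=(10\max\{1,\|u\|\})^{-(d+1)}$. For every $b\in\mathbb R^d$, summing over dyadic shells gives

$$\sum_{z\in\mathcal N}a(z-b)\le10^{-(d+1)}\sum_{j\ge0}(2^{j+2}+1)^d\,2^{-j(d+1)}\le1. \tag{13}$$

A *sketch* consists of the following data:

- points $\hat z_0=0,\hat z_1,\dots,\hat z_p\in\mathcal N$, with $0\le p\le n$;
- a parent $b_k\in\{\pm\hat z_l:l<k\}$ for each $k\ge1$;
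- a set $F\subseteq\mathcal P$ and, for each $e\in F$, a vector $\hat y_e$ of the form $\pm\hat z_k\pm\hat z_l$.

Give it the weight $\omega=n^{-7(p+|F|)}\prod_{k=1}^pa(\hat z_k-b_k)$. Each parent has at most $n^2$ choices, and each pair $(e,\hat y_e)$ has at most $n^6$. By (13), the total weight of all sketches is at most $\sum_{p\ge0}n^{-5p}\sum_{j\ge0}n^{-j}\le4$.

For fixed $y$, we have $\mathbb E\exp(-\|M_ey\|^2/2)=(1+\|y\|^2)^{-r/2}$. By independence, the sum

$$\sum_{\text{sketches}}\omega\prod_{e\in F}(1+\|\hat y_e\|^2)^{r/2}\exp(-\|M_e\hat y_e\|^2/2)$$

has expectation at most 4. It is at most $16n$ except with probability $1/(4n)$. Each term is then at most $16n$, so every sketch satisfies

$$\frac12\sum_{e\in F}\|M_e\hat y_e\|^2\ge r\sum_{e\in F}\ln\|\hat y_e\|+\sum_{k=1}^p\ln a(\hat z_k-b_k)-7(p+|F|)\ln n-\ln(16n). \tag{14}$$

The rest of the proof is deterministic and assumes (12) and (14).

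**Step 2: choice of scale.** Fix $(\Sigma,R)$, $\tau$ and $x$ as in the lemma. Note that $\tau\ge d/r\ge1$. Put $\ell_e=\|y_e\|$ and $\ell=\max_e\ell_e$.

By anchoring, every component of $\Sigma$ meets $R$ or contains a negative cycle. Summing differences along a path, and then around such a cycle if needed, gives $\|x_i\|\le2n\ell$. Hence $\|x\|^2\le4n^3\ell^2$, and we may assume $\ell>0$. Define

$$\Psi(t)=\sum_{e\in E}\min\{1,2\ell_e/t\},\qquad I(t)=\int_t^\infty\Psi(u)\frac{du}u,\qquad K=\frac{1300}\eta .$$

Let $\delta_0=2\ell(Kn^2)^{-K}$. We claim that some $\delta\in[\delta_0,2\ell]$ has $I(\delta)\ge K\Psi(\delta)$. Otherwise $-tI'(t)=\Psi(t)>I(t)/K$ throughout this interval. Since $I(2\ell)\ge1$, integration gives $I(\delta_0)\ge Kn^2\ge K\Psi(\delta_0)$, a contradiction.

Rescale $x$ so that $\delta=1$, and write $\Psi=\Psi(1)$ and $I=I(1)$. Then

$$\Psi\ge1,\qquad I\ge K\Psi,\qquad\Psi(t)\le\Psi/t\quad(0<t\le1). \tag{15}$$

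**Step 3: counting centers.** We use the farthest-point ordering of Gonzalez (1985) for the distance $\rho(u,v)=\min\{\|u-v\|,\|u+v\|\}$. Set $z_0=0$. For $k=1,\dots,n$, let $z_k$ be a point $x_i$ farthest from $\{z_0,\dots,z_{k-1}\}$, and let $\rho_k$ be its distance from that set. The $\rho_k$ are nonincreasing.

Let $P(t)$ be the number of $k$ with $\rho_k\ge t$. In the distance $\rho$, the points $z_0,\dots,z_{P(t)}$ are pairwise at least $t$ apart, and every $x_i$ is within $t$ of one of them. We claim that

$$\tau P(t)\le\Psi(t). \tag{16}$$

Assume $P(t)\ge1$. For $0<u<t/2$ and $1\le k\le P(t)$, let $S_k(u)=\{i:\rho(x_i,z_k)\le u\}$. Give $i\in S_k(u)$ the sign $s_i$ for which $\|x_i-s_iz_k\|\le u$. These sets are nonempty, disjoint and avoid $R$. They therefore violate at least $\tau P(t)$ edges.

Put $g_i=\min\{t/2,\min_{1\le k\le P(t)}\rho(x_i,z_k)\}$. Fix $e=ij$ with $g_i\le g_j$. Suppose first that $e$ is violated for some $u$ while both ends lie in patches, say $S_k(u)$ and $S_l(u)$. Then $\|s_iz_k-\sigma_es_jz_l\|\ge t$, so

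$$\ell_e\ge t-g_i-g_j\ge t/2-g_i.$$

All values of $u$ at which $e$ is violated lie in $[g_i,t/2)$, which has length at most $\ell_e$. In the remaining case they lie in $[g_i,g_j)$, and $g_j-g_i\le\rho(x_i,x_j)\le\ell_e$.

Thus, for $u$ uniform in $(0,t/2)$, the edge $e$ is violated with probability at most $\min\{1,2\ell_e/t\}$. Averaging proves (16). With $p=P(1)$, it follows that

$$p\le\frac\Psi\tau,\qquad\sum_{k=1}^p\ln\rho_k=\int_1^\infty P(t)\frac{dt}t\le\frac I\tau,\qquad P(2^{-j})\le\frac{2^j\Psi}\tau\quad(j\ge0). \tag{17}$$

**Step 4: the sketch of $x$.** For $j\ge0$, let $Z_j=\{\pm z_k:0\le k\le P(2^{-j})\}$. Choose $j_*$ such that $Z_{j_*}$ contains every $x_i$, and put $x_i^{(j_*)}=x_i$. For $j=j_*,\dots,1$, let $x_i^{(j-1)}$ be a point of $Z_{j-1}$ nearest to $x_i^{(j)}$, with ties broken by a fixed rule. This step moves a point by at most $2^{1-j}$.

For $k\le p$, choose $\hat z_k\in\mathcal N$ within distance one of $z_k$, with $\hat z_0=0$. If $x_i^{(0)}=\pm z_k$, put $x_i^{(-1)}=\pm\hat z_k$ with the same sign. Then $\|x_i^{(-1)}-x_i\|\le3$.

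Let $F=\{e\in E:\ell_e\ge12\}$, and define $\hat y_e$ from $x^{(-1)}$ as $y_e$ is defined from $x$. Then $|F|\le\Psi$, and $\|\hat y_e\|\ge\ell_e/2$ on $F$. Each $z_k$ is at distance $\rho_k$ from an earlier point $\pm z_l$. Taking the corresponding $\pm\hat z_l$ as its parent gives $\|\hat z_k-b_k\|\le\rho_k+2\le3\rho_k$ for $1\le k\le p$. This defines a sketch.

We bound its error by chaining. For $0\le j\le j_*$, the increment $x_i^{(j)}-x_i^{(j-1)}$ is a function of $x_i^{(j)}$. It has norm at most $2^{1-j}$ and takes at most $2P(2^{-j})$ nonzero values. Choose one end $i(e)$ of each edge, and group the edges of $F$ by the increment at that end. By (12), (17) and $d\le r\tau$,

$$\sum_{e\in F}\bigl\|M_e\bigl(x_{i(e)}^{(j)}-x_{i(e)}^{(j-1)}\bigr)\bigr\|^2\le4^{1-j}\bigl(4dP(2^{-j})+8r|F|\bigr)\le48\cdot2^{-j}r\Psi.$$

The triangle inequality, over all $j$ and both ends, yields

$$\Bigl(\sum_{e\in F}\|M_e(y_e-\hat y_e)\|^2\Bigr)^{1/2}\le\frac{2\sqrt{48r\Psi}}{1-2^{-1/2}}\le48\sqrt{r\Psi}. \tag{18}$$

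**Step 5: conclusion.** An edge contributes $2\ell_e$ to $I$ if $2\ell_e\le1$, and $1+\ln(2\ell_e)$ otherwise. This contribution is at most $5+\ln\|\hat y_e\|$ on $F$, and at most $5\min\{1,2\ell_e\}$ outside $F$. Hence

$$\sum_{e\in F}\ln\|\hat y_e\|\ge I-5\Psi.$$

By (17) and $d+1\le(1-\eta)r\tau$,

$$-\sum_{k=1}^p\ln a(\hat z_k-b_k)\le(d+1)\sum_{k=1}^p\ln(30\rho_k)\le(1-\eta)rI+4r\Psi.$$

Also, $7(p+|F|)\ln n+\ln(16n)\le19\Psi\ln n\le r\Psi$. Substituting these bounds in (14) and using (15), we obtain

$$\sum_{e\in F}\|M_e\hat y_e\|^2\ge2r(\eta I-10\Psi)\ge2580\,r\Psi\ge49^2r\Psi.$$

Together with (18), this gives $\sum_{e\in F}\|M_ey_e\|^2\ge r\Psi\ge r$. Undoing the rescaling,

$$\sum_{e\in E}\|M_ey_e\|^2\ge r\delta_0^2\ge r\,n^{-3}(Kn^2)^{-2K}\|x\|^2\ge r\,(n/\eta)^{-C/\eta}\|x\|^2.\qquad∎$$
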